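# Chain graph models of multivariate regression type for variables with countably many levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite contingency tables, Marchetti and Lupparelli characterized the multivariate regression chain graph models by zero constraints on multivariate logistic regression parameters. We allow any of the variables to have countably many levels, as counts do, and impose no moment or tail condition. We give a condition on the graph under which the same constraints still characterize the model. The condition is always sufficient, it is void for finite tables, and it is also necessary when no variable is binary. We also determine exactly when the multivariate logistic link is one-to-one, and we obtain an extension to acyclic directed mixed graphs.

## 1. Introduction

Multivariate regression chain graphs describe sequences of joint responses, each regressed on the variables in its past. They go back to Cox and Wermuth [2] and form type IV in the classification of Drton [4]. For categorical data, Marchetti and Lupparelli [10, Theorem 2] showed that the independencies of such a graph hold exactly when certain coefficients vanish in a sequence of multivariate logistic regressions [7]. This extended earlier results on covariance graphs [8, 9]. Related descriptions by the marginal log-linear parameters of Bergsma and Rudas [1] were given by Rudas, Bergsma and Németh [16] and, for all acyclic directed mixed graphs, by Evans and Richardson [5]; see [15] for a survey.

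All these results concern finite tables. They rest on the fact that a finite table is determined by its proper margins and its highest order interaction. The contrasts and the constraints still make sense when some variables are counts. For two variables, margins and odds ratios determine the distribution on general sample spaces; see Osius [11]. For more variables, the information-theoretic argument of Csiszár [3] applies if the log-linear terms are integrable. Without integrability, the expectation of a sum of three terms is not determined by their separate distributions [13, 17], and related failures occur in multi-marginal transport [6, 12]. It is therefore unclear whether the zero constraints alone imply the Markov property.

In this paper we show that the answer depends on where the infinite variables lie in the graph. Theorem 2 gives a criterion that is necessary and sufficient for the characterization of [10] to hold whatever the numbers of levels of the finite variables. Sufficiency rests on Theorem 1, a factorization result that needs no integrability. Necessity rests on two constructions of positive distributions that satisfy every constraint but violate the Markov property. Theorem 3 treats the larger class of graphs studied in [5].

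## 2. Multivariate regression chain graphs

We use the terminology of [4, 10]. Let $G$ be a chain graph on a finite node set $V$, with dashed edges within its chain components and arrows between them. An ordering of the components consistent with the arrows is fixed, and $\operatorname{pre}(T)$ is the union of the components in the past of $T$. A set $A\subseteq T$ is *connected* if the induced subgraph $G_A$ is connected. Its set of parents is $\operatorname{pa}(A)$.

**Definition 1** ([10]). A distribution obeys the multivariate regression Markov property if, for each component $T$ and non-empty $A\subseteq T$:

- (MR1) $p_{A|\operatorname{pre}(T)}=p_{A|\operatorname{pa}(A)}$ when $A$ is connected;
- (MR2) $p_{A|\operatorname{pre}(T)}=\prod_j p_{A_j|\operatorname{pre}(T)}$ when $A$ has connected components $A_1,\dots,A_r$ with $r\ge2$.

Each variable $X_v$ takes values in a set $\mathcal I_v$, which is either $\{1,\dots,r_v\}$ with $r_v\geq2$, or $\mathbb N=\{1,2,\dots\}$. In the second case the node $v$ is called *infinite*. All distributions are strictly positive, and $\mathbf P_{\rm MR}(G)$ is the set of those obeying Definition 1.

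**Definition 2.** The graph $G$ is *covered* if the following hold for each component $T$ and each connected $C\subseteq T$ that contains at least two infinite nodes:

- (C1) if $|C|=2$, at most one node of $T\setminus C$ is not adjacent to a node of $C$;
- (C2) if $|C|\ge3$, every node of $(T\cup\operatorname{pre}(T))\setminus C$ is adjacent to a node of $C$, by a dashed edge or an arrow.

**Example 1.** A graph with at most one infinite node in each component is covered. If all nodes are infinite, a dashed path is covered exactly when it has at most four nodes, and a dashed cycle exactly when it has at most five. The dashed tree with edges $12,23,34,35$, in which only 1 and 2 are infinite, satisfies (C2) but not (C1).

## 3. Recursive multivariate logistic regressions on countable tables

### 3.1. Notation

Let $\mathcal I_A=\prod_{v\in A}\mathcal I_v$. For a cell $i$ and $E\subseteq A$, let $i^E$ be the cell obtained by resetting the coordinates in $E$ to the baseline level 1. For a function $g$ on $\mathcal I_A$ and $S\subseteq A$, put
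$$\Delta_Sg(i)=\sum_{E\subseteq S}(-1)^{|E|}g(i^E).$$
Then $\Delta_Ag=0$ if and only if $g$ is a sum of functions that each omit a variable, and in that case
$$g(i)=\sum_{\varnothing\ne E\subseteq A}(-1)^{|E|+1}g(i^E).\tag{1}$$
A *line* of the table is the set of cells obtained by fixing all coordinates but one.

### 3.2. Contrasts

The multivariate logistic contrast of the margin $A$ is $\eta^{(A)}=\Delta_A\log p_A$. We call two distributions $p,q$ on $\mathcal I_A$ *matched* if they have the same margins on all proper subsets of $A$ and the same $\eta^{(A)}$. Equivalently, $p-q$ has zero line sums and $\Delta_A\log(p/q)=0$.

Matched distributions on an infinite table can differ. The next result, proved in the Appendix, shows that this does not happen at certain product distributions.

**Theorem 1.** *Let $A$ be partitioned into sets $A_1,\dots,A_r$, each containing at most one infinite node, and let $q=\prod_jq_j$, where $q_j$ is a distribution on $\mathcal I_{A_j}$. If $p$ is matched with $q$, then $p=q$.*

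For instance, $d$ counts are mutually independent if any $d-1$ of them are independent and the $d$-factor interaction vanishes.

### 3.3. Saturated model

For $A\subseteq T$, the contrast of $p_{A|\operatorname{pre}(T)}$ has a unique factorial expansion
$$\eta^{(A)}(i_{\operatorname{pre}(T)})=\sum_{b\subseteq\operatorname{pre}(T)}\beta_b^{(A)}(i_b),$$
where $\beta^{(A)}_b(i_b)=0$ whenever a coordinate of $i_b$ equals 1. The sum is finite, so the parameters are defined for every positive distribution.

## 4. Chain graph models with countably many levels

### 4.1. Linear constraints

Let $\mathbf P_0(G)$ be the set of distributions such that, for all $T$ and all non-empty $A\subseteq T$,
$$\beta_b^{(A)}=0\quad\text{if $A$ is connected and } b\not\subseteq\operatorname{pa}(A),\tag{2a}$$
$$\beta_b^{(A)}=0\quad\text{for all $b$, if $A$ is disconnected.}\tag{2b}$$
Thus $\eta^{(A)}$ depends only on the parents of $A$ in the first case and vanishes in the second. These are the constraints of [10]. (The statement there prints $b\subseteq\operatorname{pre}(T)\setminus\operatorname{pa}(A)$, but the model equations that follow it are those of (2a).)

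**Example 2.** Take three count responses with dashed edges $12$ and $23$, and a past component $\{4,5\}$ with arrows $4\to1$ and $5\to3$. The constraints are given by the model formula
$$X_1{:}\,X_4,\quad X_2{:}\,1,\quad X_3{:}\,X_5,\quad X_{12}{:}\,X_4,\quad X_{13}{:}\,0,\quad X_{23}{:}\,X_5,\quad X_{123}{:}\,X_4*X_5.$$
The graph is covered, and the formula is equivalent to the Markov property. Now add to the past a variable $X_6$ with no arrow to a response. Then (C2) fails, and the distribution of the responses can depend on $X_6$ although no contrast does.

The general result is as follows. Its proof is in the Appendix.

**Theorem 2.** *For every chain graph, $\mathbf P_{\rm MR}(G)\subseteq\mathbf P_0(G)$.*

*(a) If $G$ is covered, then $\mathbf P_{\rm MR}(G)=\mathbf P_0(G)$.*

*(b) If no variable is binary, then $\mathbf P_{\rm MR}(G)=\mathbf P_0(G)$ if and only if $G$ is covered.*

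With no infinite nodes, (a) is Theorem 2 of [10]. For a given set of infinite nodes, equality holds for all choices of the finite numbers of levels exactly when $G$ is covered. We do not determine the exact criterion for a prescribed pattern of binary variables.

The proofs also settle when the parameters identify the distribution.

**Corollary 1.** *(a) The link $p\mapsto(\eta^{(B)}:\varnothing\neq B\subseteq A)$ is one-to-one on the distributions on $\mathcal I_A$ if and only if $A$ has at most one infinite node or at most two non-binary nodes.*

*(b) If no variable is binary, the parameters $\beta$ identify the members of $\mathbf P_{\rm MR}(G)$ if and only if each chain component has at most one infinite node or at most two nodes.*

**Remark 1.** If $G$ is not covered, a moment condition restores the characterization. Suppose that $\log p_{A|\operatorname{pre}(T)}(i_A^E\mid i_{\operatorname{pre}(T)})$ is integrable under $p_{A|\operatorname{pre}(T)}$ for all $E\subseteq A\subseteq T$ and all values of the past. For each matched pair $p,q$ in the proof of Theorem 2(a), the terms of (1) for $h=\log(p/q)$ are then integrable. Hence $\sum(p-q)h=0$ and $p=q$. This is the classical argument of [3], and Theorem 2(b) shows that its hypothesis cannot simply be dropped.

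### 4.2. Acyclic directed mixed graphs

Now let $G$ be an acyclic directed mixed graph [14]. A set $M$ is *ancestral* if it contains the parents of its nodes. Its *districts* are the components of $G_M$ under the bi-directed edges. Let $H(M)$ be the set of nodes of $M$ with no children in $M$. If $H=H(M)$ lies within one district $D$, then $H$ is a *head*, with *tail* $(D\cup\operatorname{pa}(D))\setminus H$.

**Theorem 3.** *Suppose that no head contains two infinite nodes. A distribution obeys the global Markov property for $G$ if and only if, for every non-empty ancestral $M$, with $H=H(M)$, the contrast $\eta^{(H)}$ of $p_{H|M\setminus H}$ depends only on the tail when $H$ is a head and vanishes otherwise.*

For finite tables, a description of this kind is due to Evans and Richardson [5].

## Appendix: Proofs

We begin with the uniqueness results. The last step of the first proof is the familiar truncation device for two summands; compare [17].

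**Lemma 1.** *If $A$ has at most one infinite node or at most two non-binary nodes, then matched distributions on $\mathcal I_A$ are equal.*

*Proof.* Put $\sigma=p-q$ and $h=\log(p/q)$. We use only that $\sigma$ is summable with zero line sums, that $\Delta_Ah=0$, and that $\sigma$ and $h$ have the same sign in each cell.

Suppose that all nodes other than $v$ are finite. For each level $a$ of $v$, the function $h(a,\cdot)-h(1,\cdot)$ is annihilated by $\Delta_{A\setminus v}$. Hence the finite sums $\sum\sigma(a,\cdot)h(a,\cdot)$ and $\sum\sigma(a,\cdot)h(1,\cdot)$ are equal. Summing over $a$ gives $\sum\sigma h=0$, so $\sigma=0$.

Otherwise two nodes are infinite and the rest are binary. For a binary node we have $\sigma(\cdot,1)=-\sigma(\cdot,2)$, so the pair $\sigma(\cdot,2)$ and $h(\cdot,2)-h(\cdot,1)$ has the same properties with one variable fewer. We may therefore assume that $h(x,y)=a(x)-b(y)$. The function $\arctan a(x)-\arctan b(y)$ has the sign of $\sigma$, and its sum against $\sigma$ is zero. Thus $\sigma=0$. ∎

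For the next lemma, fix positive distributions $\mu_1,\dots,\mu_d$ on $\mathbb N$, with $d\ge2$, and write $\Delta=\Delta_{\{1,\dots,d\}}$. Call a function $f\ge0$ on $\mathbb N^d$ *balanced* if $\sum_{i_v}\mu_v(i_v)f(i)=1$ along every line, in every direction $v$. In particular,
$$f(i)\le1/\mu_v(i_v)\quad\text{for all }v.\tag{3}$$
Let $\Omega_n=\{1,\dots,n\}^d$ and $\Omega_n[i]=\prod_v(\{1,\dots,n\}\cup\{i_v\})$. The lemma is in the spirit of a bound in [6] for dual solutions of a three-variable transport problem with product margins.

**Lemma 2.** *For each $m$ there are $n$ and $K$ with the following property. If $f$ is balanced, $g\ge0$ and $e=fg+|\Delta g|$, then*
$$g(i)\le K\max_{\Omega_n[i]}e$$
*at every cell $i$ with at least two coordinates not exceeding $m$.*

*Proof.* We use induction on $d$.

*Step 1.* We claim that for each $S$ with $|S|\ge2$ and each $m$, there are $n,K$ such that
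$$g(i)\le K\Big(\max_{\Omega_n}g+\max_{\Omega_n[i]}e\Big)\quad\text{whenever } i_v\le m\text{ for all }v\in S.\tag{4}$$
This is trivial for $S=\{1,\dots,d\}$, which is the only case when $d=2$. We proceed by downward induction on $S$.

Fix the coordinates outside $S$ at their values in $i$. The resulting slice of $f$ is balanced. By the lemma in dimension $|S|$, $g(i)$ is at most a constant times the maximum of $fg+|\Delta_Sg|$ over the cells $j$ of the slice whose $S$-coordinates are at most some $n_1\geq m$.

The difference $\Delta g(j)-\Delta_Sg(j)$ is a signed sum of the values $g(j^E)$ with $E\not\subseteq S$. Each is bounded by (4) for the larger set $S\cup E$, with $n_1$ in place of $m$. Since $j\in\Omega_n[i]$ and $\Omega_n[j^E]\subseteq\Omega_n[i]$ for $n\ge n_1$, (4) follows.

*Step 2.* In view of (4), it remains to show that for each $m$ there is a $k$ such that $\max_{\Omega_m}g\le k\max_{\Omega_k}e$ for all $f$ and $g$. Suppose instead that $(f_k,g_k)$ violates this inequality for each $k$.

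Take $n\ge m$ and $K$ such that (4) holds at all cells with two coordinates equal to 1. Rescale so that $\max_{\Omega_n}g_k=1$. Then $e_k\to0$ pointwise. By (3) we may assume that $f_k\to f$ pointwise. Along any line, (3) applied to another coordinate bounds the $f_k$ uniformly, so $f$ is balanced.

By (4), $\limsup_kg_k(i^E)\le K$ whenever $|E|\ge2$. Since $\Delta g_k\to0$,
$$\limsup_k\Big|g_k(i)-\sum_vg_k(i^{\{v\}})\Big|\le2^dK\quad\text{for all }i.\tag{5}$$
Every line in direction $v$ contains a cell at which $f>0$, and there $g_k\to0$. Apply (5) at that cell. As $g_k\geq0$, this gives $\limsup_kg_k(i^{\{v\}})\le2^dK$ for all $i$ and $v$.

By (5) again, a subsequence of the $g_k$ converges pointwise to a bounded $g\ge0$ with $\Delta g=0$ and $fg=0$. The terms of (1) are now bounded, so $\sum\mu g=\sum\mu fg=0$, where $\mu=\prod_v\mu_v$. This contradicts $\max_{\Omega_n}g=1$. ∎

**Proof of Theorem 1.** By Lemma 1 we may assume $|A|\ge2$. Let $f=p/q$ and $h=\log f$.

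*Case 1: all nodes are infinite.* The sets $A_j$ are singletons and $f$ is balanced. Apply Lemma 2 with $m=1$ and $g=h^-=\max(-h,0)$. Then $fg\le1$ and $\Delta g=\Delta h^+$.

If $i_v=1$, the $v$th coordinate is at most $n$ throughout $\Omega_n[i]$. So (3) bounds $h^+$, and hence $e$, on $\Omega_n[i]$, uniformly in such $i$. It follows that $h(i^E)$ is bounded when $|E|\ge2$. By (3) it is bounded above when $|E|=1$.

Thus every term in the expansion (1) of $h$ is bounded above. Each term omits a variable, so it has the same expectation in $[-\infty,\infty)$ under $p$ and under $q$. Therefore $\sum ph=\sum qh$. By Jensen's inequality $\sum ph\ge0\ge\sum qh$, with equality only if $p=q$.

*Case 2: some node is finite,* say a node of $A_1$. We approximate $\sigma=p-q$ by finitely supported arrays. To *fold* an array at level $N$ of an infinite node $v$, add its entries with $i_v>N$ to the entry with $i_v=1$ on the same line, and then set them to zero. Folding preserves zero line sums. For $v\in A_j$ put
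$$\varepsilon_v(N)=\frac{q_j(X_v>N)}{\min\{q_j(i_{A_j}):i_v=1\}}.$$
The minimum is over a finite set, so $\varepsilon_v(N)\to0$. If an array is bounded in absolute value by $Kq$, folding changes each retained entry by at most $K\varepsilon_v(N)q$.

If $A_1$ has an infinite node $v$, fold $\sigma$ there first. The tail sums of $p$ and of $q$ along a line in direction $v$ are at most the probability of the event $\{X_v>N,\ X_{A\setminus A_1}=i_{A\setminus A_1}\}$. This event omits the finite node of $A_1$, so it has the same probability under $p$ and $q$. Hence this fold changes the retained entries by at most $\varepsilon_v(N)q$.

Whether or not this first fold was needed, $i_{A_1}$ now ranges over a finite set. Since $p\le q/q_1$, the array is bounded by a multiple of $q$. Fold the remaining infinite nodes in turn, at sufficiently high levels.

Given a cell $i$ and $0<\varepsilon\le1/2$, we obtain in this way an array $\tau$ with zero line sums, supported on a finite box $\Omega\ni i$, such that $|\tau-\sigma|\le\varepsilon q$ on $\Omega$. By (1),
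$$0=\sum_\Omega\tau h\ \ge\ \sum_\Omega q\,(|f-1|-\varepsilon)\,|\log f|.$$
Each summand is at least $-2\varepsilon^2q$. So $q(i)(|f(i)-1|-\varepsilon)|\log f(i)|\le2\varepsilon^2$, and letting $\varepsilon\to0$ gives $f(i)=1$. ∎

We turn to the constructions, in which the same letter denotes a node and its level. A distribution is *Markov* for a dashed graph if each disconnected margin is the product of the margins of its connected components.

**Lemma 3.** *Let $x,y$ be infinite, let $z$ have three levels, and let $b_1,\dots,b_k$ be binary, with $k\ge0$. There are two distinct matched distributions that are both Markov for the dashed path $x,z,b_1,\dots,b_k,y$.*

*Proof.* *Step 1: a flow.* Let $\alpha_j$, $j\in\mathbb Z/6$, be the six differences of distinct unit vectors of $\mathbb R^3$, ordered so that $\alpha_{j-1}+\alpha_{j+1}=\alpha_j$. Put
$$\xi_{jl}=\tfrac1{24}\alpha_l+\tfrac12\alpha_j\,1_{\{j=l\pm1\}}.$$
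Then $\sum_l\xi_{jl}=\alpha_j$ and $\sum_j\xi_{jl}=\frac34\alpha_l$. Moreover, $\xi_{jl}$ is positive in the coordinate where $\alpha_l=1$ and negative in the coordinate where $\alpha_l=-1$.

Let $r_d=3\cdot2^{-d-1}$ for odd $d\geq 1$ and $r_d=0$ for even $d$, so that $\sum r_d=1$. Define $c_0=1$ and $c_n=\frac34\sum_{m<n}c_mr_{n-m}$.

Consider the points $(n,j)$, $n\ge0$. For $n<n'$, send the vector $c_nr_{n'-n}\xi_{jl}$ from $(n,j)$ to $(n',l)$. For $n\ge1$, the inflow and the outflow at $(n,j)$ both equal $c_n\alpha_j$. Merge the six points $(0,j)$ into one point, whose outflow is $\sum_j\alpha_j=0$.

Take the points with $n$ even as the levels of $x$, and those with $n$ odd as the levels of $y$. Let $F_{xy}\in\mathbb R^3$ be the net flow from $y$ to $x$. Then the array $F_{xy}(z)$ has zero line sums.

Choose $\tau\in(1/2,1)$ with $\frac34\sum r_d\tau^{-d}\le1$. By induction $c_n\le\tau^n$, so the flow between heights $n$ and $n'$ is $O(\tau^{\max(n,n')})$. Let $\mu(x)$ and $\nu(y)$ be distributions proportional to $\tau^{n/2}$. Then
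$$s_{xy}=\frac{\varepsilon F_{xy}}{\mu(x)\nu(y)}$$
is uniformly small when $\varepsilon>0$ is small.

Give $(n,j)$ the position $\gamma=4^n\alpha_j$ for $n\ge1$, and give the merged point the position 0. The coordinates of $\delta=\gamma_x-\gamma_y$ differ pairwise by at least 2. Label them hi, mid and lo in decreasing order. Their order is determined by the point of greater height, so $s_{xy}({\rm hi})>0>s_{xy}({\rm lo})$.

*Step 2: probabilities.* Let $\phi=\log$ if $k=0$, and $\phi=\operatorname{logit}$ otherwise. For each $x,y$, with $s=s_{xy}$, we find a number $a$ and a vector $t$, with $t$ and $t+s$ in $(0,1)^3$, such that
$$\sum_zt(z)=\tfrac12,\qquad\phi(t(z)+s(z))-\phi(t(z))=a+\delta(z).\tag{6}$$

Set $t({\rm mid})=u\in[1/4,1/2]$, and define $a$ by the equation for mid. For small $\varepsilon$ we then have $a+\delta({\rm hi})\ge1$ and $a+\delta({\rm lo})\le-1$. For small $s'>0$, the function $\phi(\cdot+s')-\phi(\cdot)$ decreases strictly on $(0,1/16]$, from $\infty$ to a value below 1. Hence the other two equations have unique solutions with $t({\rm hi})$ and $t({\rm lo})+s({\rm lo})$ in $(0,1/16)$, and these are continuous in $u$.

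The sum $\sum_zt(z)$ is below $1/2$ at $u=1/4$ and above $1/2$ at $u=1/2$. Some $u$ therefore gives (6). One $\varepsilon$ serves for all $x,y$.

*Step 3: the distributions.* If $k=0$, let $p=2\mu(x)\nu(y)t_{xy}(z)$. If $k\ge1$, let
$$p=\tfrac13\,2^{1-k}\mu(x)\nu(y)\times\begin{cases}t_{xy}(z),&b_1+\dots+b_k\text{ even},\\1-t_{xy}(z),&b_1+\dots+b_k\text{ odd}.\end{cases}$$
Define $p'$ in the same way, with $t+s$ in place of $t$. Then $p'-p$ is non-zero and has zero line sums. After the contrasts in the $b$'s are taken, $\log(p'/p)$ becomes a multiple of $a_{xy}+\gamma_x(z)-\gamma_y(z)$, which has no three-factor interaction. So $p$ and $p'$ are matched.

A disconnected subset of the path omits $z$ or some $b_j$. If it omits some $b_j$, its variables are mutually independent. Otherwise its components are $\{x\}$ and the rest, and these are independent because $\sum_zt=\sum_z(t+s)=1/2$. ∎

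The next lemma shows that Theorem 1 can fail when one set $A_j$ has two infinite nodes. It accounts for condition (C1).

**Lemma 4.** *Let $x,y$ be infinite and let $z,w$ have three levels. There is a distribution $p$ that is matched with $p_{xy}p_zp_w$ but differs from it.*

*Proof.* Label the levels of $z$ and $w$ by $0,1,2$. Choose distributions $\rho$ and $\rho'$ for them, sufficiently close to uniform, with $\rho_0,\rho_1,\rho'_0,\rho'_1$ algebraically independent over $\mathbb Q$. For a cell $c=(z,w)$ let $m_c=\rho_z\rho'_w$. On $3\times3$ arrays use the inner product $\langle a,b\rangle=\sum m_ca_cb_c$, and let $|\cdot|$ be the maximum norm. Let $\mathcal L$ be the space of arrays $a(z)+b(w)$, and let $D=\mathcal L^\perp$, which has dimension 4.

View the cells as the edges of the complete bipartite graph on the rows and columns. A *cycle* $\kappa$ is a cycle of this graph with alternating signs on its cells. Its *array* has entries $\pm1/m_c$ on the cycle and 0 elsewhere. This array lies in $D$, and its inner product with $\gamma$ is $\kappa(\gamma)=\sum\pm\gamma_c$. By the cycle decomposition of circulations, each element of $D$ is a non-negative combination of cycle arrays whose signs agree with its own. Call $\gamma$ *generic* if $\kappa(\gamma)\ne0$ for all $\kappa$. The connected components of the generic set are the *chambers*.

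For $0\le k\le1$ let $P_k=\{t\in[0,1]^9:t-k\in D\}$. A point $t$ maximizes $\langle\gamma,\cdot\rangle$ on $P_k$ exactly when no cycle with $\kappa(\gamma)>0$ is a feasible direction at $t$. So for generic $\gamma$ the maximizer $t_k(\gamma)$ is unique and depends only on the chamber. Its *fractional* cells, those with $0<t_c<1$, form a forest.

The optimality criterion depends only on which cells equal 0 or 1, and it persists when more cells do. Hence the points $(k,t_k(\gamma))$ form a path of edges of the polytope $\{(k,t):t\in P_k\}$. Thus $t_k(\gamma)$ is continuous and piecewise linear in $k$, running from $t_0=0$ to $t_1=1$.

Let $K_\gamma\subseteq D$ be the convex cone generated by the arrays $t_k(\gamma)-k$. Since $t_{1-k}(-\gamma)=1-t_k(\gamma)$, we have $K_{-\gamma}=-K_\gamma$.

*Step 1: each $K_\gamma$ has non-empty interior in $D$.*

Let $t\in P_k$ with $0<k<1$. We first show that its fractional cells divide the six rows and columns into at most two connected components. For component $j$ put
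$$d_j(z,w)=1_{\{\text{row }z\text{ is in }j\}}-1_{\{\text{column }w\text{ is in }j\}}.$$
This array lies in $\mathcal L$ and vanishes on the fractional cells. Therefore $k\delta_j=s_j$, where $\delta_j=\langle d_j,1\rangle$ and $s_j=\langle d_j,t\rangle$ are polynomials with rational coefficients in the four independent numbers. If there is more than one component, $\delta_j$ is affine and non-constant. The degree of $s_j$ is at most one in each of $\rho$ and $\rho'$.

Suppose there are three or more components. Then $\delta_1$ and $\delta_2$ are not proportional. From $s_1\delta_2=s_2\delta_1$ it follows that $k=s_1/\delta_1$ is a polynomial. It is not constant: otherwise, evaluating $k\delta_1=s_1$ at the point masses $\rho,\rho'$ corresponding to a cell with $d_1\ne0$ would give $k\in\{0,1\}$.

By symmetry, assume that $k$ involves $\rho'$. Comparing degrees in $k\delta_j=s_j$ shows that no $\delta_j$ involves $\rho'$. So all columns lie in one component, and two components are single rows. These two rows have entries 0 and 1 and have $\rho'$-mean $k$, so they are equal and non-constant. Their total $\rho$-mass exceeds $1/2$. A column where they equal 1 gives $k>1/2$, and a column where they equal 0 gives $k<1/2$, a contradiction.

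Now let $\lambda\in D$ be orthogonal to $K_\gamma$. On each open linear piece of $k\mapsto t_k(\gamma)$, the fractional cells form a fixed forest. Choose $a\in\mathcal L$ agreeing with $\lambda$ on that forest. The derivative $\dot t$ is supported on the forest, and $\dot t-1\in D$. Therefore
$$\langle a,1\rangle=\langle a,\dot t\rangle=\langle\lambda,\dot t\rangle=0.$$
For adjacent pieces, $a-a'$ vanishes on the cells that are fractional at the common endpoint. So $a-a'$ is zero if these cells give one component, and is a multiple of $d_1$ if they give two. In the latter case $\delta_1\ne0$ forces $a=a'$ as well. Every cell is fractional on some piece. Hence $\lambda=a\in\mathcal L$, and $\lambda=0$.

*Step 2: for each cycle $\kappa$, the cones $K_\gamma$ with $\kappa(\gamma)>0$ together generate $D$ as a convex cone.*

Otherwise some non-zero $\lambda\in D$ has non-negative inner product with all of them. We claim that, for $\xi\in D$,
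$$\begin{aligned}\langle\lambda,\xi\rangle&\ge0\quad\text{if $\xi$ is maximal at a positive cell of }\kappa,\\ \langle\lambda,\xi\rangle&\le0\quad\text{if $\xi$ is maximal at a negative cell of }\kappa.\end{aligned}\tag{7}$$

Let $\xi\neq0$ be maximal at a positive cell $c$. A positive multiple of $\xi$ equals $t-k$, for some $k$ and some $t$ in the face $t_c=1$ of $P_k$. Each vertex of this face is the unique maximizer for an open set of $\gamma$, and it remains so when $\gamma_c$ is increased. Each vertex is therefore $t_k(\gamma)$ for a generic $\gamma$ with $\kappa(\gamma)>0$. This proves the first inequality. For the second, use $-\xi$ and the face $t_c=0$, and decrease $\gamma_c$.

Let $\kappa$ have length four, and consider (7) first at uniform margins. Four permutation matrices $\pi$ contain exactly one cell of $\kappa$. For each of them, $1/3-\pi$ is maximal at cells of both signs. These four arrays span $D$, so (7) forces $\lambda=0$.

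The same conclusion holds for margins near uniform. If it did not, unit vectors satisfying (7) would converge, along margins tending to uniform, to some unit $\lambda$. A strict maximum is stable under perturbation, so $\lambda$ would satisfy (7) at uniform margins for all $\xi$ with a strict maximum at the cell concerned. The projection onto $D$ of the indicator of that cell has a strict maximum there. Adding small multiples of it extends (7) to non-strict maxima, a contradiction.

Let $\kappa$ have length six. After relabelling, its positive cells are $00,11,22$ and its negative cells are $01,12,20$. At uniform margins, the projection onto $D$ of the indicator of $\{00,12\}$ is maximal exactly at these two cells. So for nearby margins, an open subset of the hyperplane $\{\xi\in D:\xi_{00}=\xi_{12}\}$ has the same property. By (7), $\lambda$ is orthogonal to this hyperplane. Likewise it is orthogonal to $\{\xi\in D:\xi_{11}=\xi_{20}\}$.

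The array of the cycle on rows $0,1$ and columns $0,2$ lies in the second hyperplane. It does not lie in the first, because $m_{00}\ne m_{12}$. So again $\lambda=0$.

*Step 3: networks and links.*

We use two standard matrix scalings. For any $\gamma$, the maximizer of $\langle\gamma-\log f,f\rangle$ over the non-negative $f\in1+D$ is positive and satisfies $\log f-\gamma\in\mathcal L$. For $0<k<1$, the maximizer $u_k(\gamma)$ of
$$\langle\gamma,t\rangle-\langle t,\log t\rangle-\langle1-t,\log(1-t)\rangle$$
over $P_k$ has entries in $(0,1)$ and satisfies $\operatorname{logit}u_k(\gamma)-\gamma\in\mathcal L$. The entropy terms are bounded, so for generic $\gamma$ and fixed $\gamma_0$,
$$u_k(R\gamma-\gamma_0)\to t_k(\gamma)\quad\text{as }R\to\infty.\tag{8}$$

A *network* is a bipartite graph of $x$-points and $y$-points. Each point has a position $\gamma\in\mathbb R^9$. Each edge has a weight $\omega_{xy}>0$ and a positive array $f_{xy}\in1+D$ with
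$$\log f_{xy}-\gamma_x+\gamma_y\in\mathcal L.\tag{9}$$
By the first scaling, any $x$-point and any $y$-point can be joined. The *load* of a point is the sum of $\omega_{xy}(f_{xy}-1)$ over its edges. The total loads of the two sides are equal.

A *link* of weight $\omega$ from $x'$ to $x$ is built as follows. Choose $k$, put $u=u_k(\gamma_x-\gamma_{x'})$, and create a $y$-point at $\gamma_x-\log u$. Join it to $x$ with weight $\omega k$ and array $u/k$. Join it to $x'$ with weight $\omega(1-k)$ and array $(1-u)/(1-k)$. Both edges satisfy (9). The new point has load zero, and the link moves the load $\omega(u-k)$ from $x'$ to $x$.

Suppose that two chambers share a facet in the hyperplane $\kappa=0$, and let $g$ lie in the relative interior of that facet. For generic $\gamma$ with $\kappa(\gamma)>0$ and small $\epsilon>0$, the points $g\pm\epsilon\gamma$ lie in these two chambers. By Step 2, finitely many such $\gamma$ have cones $K_\gamma$ that generate $D$. Collect the corresponding points $g\pm\epsilon\gamma$, for all pairs of adjacent chambers, in a finite set $\Gamma$. It meets every chamber.

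By Step 1 and $K_{-\gamma}=-K_\gamma$, we can choose non-zero $\ell_\gamma\in\operatorname{int}K_\gamma$ for $\gamma\in\Gamma$, constant on each chamber, with $\sum_\Gamma\ell_\gamma=0$. To do so, give opposite totals to opposite chambers and divide each total equally.

There are constants $\varepsilon_0,C>0$ with the following properties. Given any finite network, add new $x$-points at the positions $R\gamma$, $\gamma\in\Gamma$, with $R$ sufficiently large. Then:

1. Any load within $\varepsilon_0$ of $\ell_\gamma$ can be moved from an old $x$-point to the point $R\gamma$, by links of total weight at most $C$.
2. Any load $\xi\in D$ can be moved from an old $x$-point onto the new points, by links of total weight at most $C|\xi|$.
3. Group the new points by chamber. Any zero-sum change of the chamber totals of their loads can be made by links among them, of total weight at most $C$ times the size of the change.

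To see this, first replace the link vectors by their limits (8). The first property then holds because $\ell_\gamma$ is interior to $K_\gamma$. The second holds because $K_\gamma+K_{-\gamma}=D$. The third holds by the choice of $\Gamma$, since any two chambers are joined by a chain of adjacent chambers. In each case finitely many limit vectors are used, and their combinations with bounded non-negative coefficients cover a fixed ball. A smaller concentric ball is still covered after any sufficiently small perturbation of the vectors. So the constants do not depend on the network, although the required $R$ does.

*Step 4: iteration.*

Fix $\theta<1$ close to 1. We build increasing finite networks such that, at stage $n$:

- all $y$-points have load zero;
- the loads of the $x$-points are made up of vectors $\theta^n\ell'_\gamma$, $\gamma\in\Gamma$, each placed at one point;
- $|\ell'_\gamma-\ell_\gamma|\le\varepsilon_0$, and $\ell'$ has the same chamber totals as $\ell$.

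Stage 0 is a single $x$-point, whose zero load we write as $\sum_\Gamma\ell_\gamma$.

To pass to stage $n+1$, first join all unjoined pairs of existing $x$-points and $y$-points by edges of very small weight. If a $y$-point acquires a load $\xi\ne0$, cancel it by an edge of weight $2|\xi|$ and array $f=1-\xi/(2|\xi|)$ to a new $x$-point at $\gamma_y+\log f$. This leaves extra loads on $x$-points only, and they sum to zero. Make the added weights and the extra loads at most $(1-\theta)\theta^n$ in total.

Next add the points $R\Gamma$. By property 1, move each $\theta^n\ell'_\gamma$ in equal shares to the new points of its chamber. By property 2, move the extra loads to the new points. All old points now have load zero, and the point $R\gamma$ has load $\theta^n(\ell_\gamma+O(1-\theta))$.

Finally, use property 3 to make the chamber totals equal to those of $\theta^{n+1}\ell$. This takes weight $O((1-\theta)\theta^n)$ and changes each load by at most that order. The implied constants do not depend on $n$ or $\theta$. So the conditions for stage $n+1$ hold if $\theta$ is close enough to 1. The total weight added is $O(\theta^n)$.

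The union of the stages is a complete bipartite network with countably infinite sides and finite total weight. The arrays $f_{xy}$ are bounded by $1/\min_c m_c$, so all load sums converge absolutely. Every load is zero, because it is zero at all sufficiently late stages. Some $f_{xy}$ differs from 1, because stage 1 has non-zero loads.

Normalize $\omega$ to have sum 1, and put
$$p(x,y,z,w)=\omega_{xy}\,\rho_z\,\rho'_w\,f_{xy}(z,w).$$
Since $f_{xy}-1\in D$ and all loads vanish, $p-\omega\rho\rho'$ has zero line sums. It is not identically zero. By (9), $\log f$ has no four-factor interaction. ∎

Any level can be split into finitely or countably many sublevels, in fixed positive proportions and independently of everything else. This preserves independencies, and it takes distinct matched distributions to distinct matched distributions. Lemmas 3 and 4 therefore remain true when the variables have more levels than stated.

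**Lemma 5.** *Let $C$ be a connected set of at least three nodes, none binary and at least two infinite. Then there are a connected $B\subseteq C$ and two distinct matched distributions on $\mathcal I_B$ that are both Markov for $G_B$.*

*Proof.* Let $x,y\in C$ be infinite. If they are not adjacent, apply Lemma 3 to a shortest path between them in $G_C$.

Otherwise let $B=\{x,y,z\}$, where $z\in C$ is adjacent to $x$ or $y$, and take $p$ from Lemma 4. The three conditional distributions $p_{xyz|w}$ have the two-way margins of $p_{xy}p_z$, so they are Markov for $G_B$. They are matched with each other because $\eta^{(xyzw)}=0$. They are not all equal, since otherwise $p=p_{xyz}p_w=p_{xy}p_zp_w$. ∎

**Proof of Theorem 2.** Condition (MR1) implies (2a). Under (MR2), $\log p_{A|\operatorname{pre}(T)}$ is a sum of terms that each omit a variable of $A$, which gives (2b). This proves the inclusion.

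(a) Let $G$ be covered and let $p\in\mathbf P_0(G)$. Fix $T$ and a value of the past, which we suppress. We prove (MR2) by induction on $|A|$.

Let $A$ be disconnected, with components $A_j$. By the induction hypothesis and (2b), $p_A$ is matched with $\prod_jp_{A_j}$. If each $A_j$ has at most one infinite node, Theorem 1 gives equality.

Otherwise some component $C$ contains two infinite nodes. No node of $A\setminus C$ is adjacent to $C$. So (C2) gives $|C|=2$, and then (C1) gives $A=C\cup\{z\}$. The distributions $p_{C|z}$ have the same one-way margins for all levels of $z$. They also have the same odds ratios, since $\eta^{(A)}=0$. By Lemma 1 they coincide, so $p_A=p_Cp_z$.

For (MR1), let $A$ be connected with $\operatorname{pa}(A)\ne\operatorname{pre}(T)$. By (C2), $A$ has at most one infinite node or at most two nodes. Take two values of the past that agree on $\operatorname{pa}(A)$. By (2a) and (2b), the two conditional distributions have the same $\eta^{(B)}$ for all non-empty $B\subseteq A$. By induction on $|B|$, their $B$-margins are matched, and hence equal by Lemma 1. Taking $B=A$ gives (MR1).

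(b) Suppose that no variable is binary and that $G$ is not covered. In each example below, the variables not mentioned are mutually independent and independent of those mentioned. The constraints then hold for every component other than $T$, and for every $A\subseteq T$ that contains an unmentioned variable.

Suppose that (C1) fails for $C=\{x,y\}$, and let $z,w\in T\setminus C$ be two nodes not adjacent to $C$. Use the distribution of Lemma 4. Its proper margins are those of $p_{xy}p_zp_w$, and $\eta^{(xyzw)}=0$, so (2b) holds. Nothing depends on the past, so (2a) holds. But (MR2) fails for $\{x,y,z,w\}$.

Suppose that (C2) fails for $C$, and let $w\in(T\cup\operatorname{pre}(T))\setminus C$ be a node not adjacent to $C$. Take $B$ and two distributions $p',p''$ from Lemma 5. Let $X_B$ have distribution $p'$ given $X_w=1$, and $p''$ otherwise. Conditionally on $X_w$, no contrast $\eta^{(A)}$ with $A\subseteq B$ depends on $X_w$, and the contrasts of the disconnected subsets of $B$ vanish.

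If $w\in\operatorname{pre}(T)$, this gives (2a) and (2b), while (MR1) fails for $B$.

If $w\in T$, it gives $\eta^{(A\cup\{w\})}=0$ for every non-empty $A\subseteq B$. A disconnected $A\subseteq B$ is a proper subset, so its margin is that of $p'$ and $\eta^{(A)}=0$. Hence (2a) and (2b) hold, while (MR2) fails for $B\cup\{w\}$. ∎

**Proof of Corollary 1.** Sufficiency in (a) follows from Lemma 1 by induction over the margins. Sufficiency in (b) follows by applying this to each $p_{T|\operatorname{pre}(T)}$. For necessity, use Lemma 3 with $k=0$ in (a), and Lemma 5 with $C=T$ in (b), taking all other variables independent. ∎

**Proof of Theorem 3.** The global Markov property holds if and only if, for every ancestral $M$,
$$p_M=\prod_D\psi_D(i_{D\cup\operatorname{pa}(D)})\tag{10}$$
for some functions $\psi_D$, where $D$ runs over the districts of $M$. This follows from two results of Richardson [14], neither of which requires finite levels. First, under the global property, a childless node of an ancestral set depends on the rest of that set only through its district and the parents of that district. Applied along a topological order, this gives (10). Second, $m$-separation of $A$ and $B$ by $C$ is equivalent to separation in the undirected graph on the ancestors of $A\cup B\cup C$ obtained by making each $D\cup\operatorname{pa}(D)$ complete. This gives the converse.

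Fix $M$, and put $H=H(M)$ and $N=M\setminus H$. Let $H_1,\dots,H_r$ be the non-empty intersections of $H$ with districts $D_1,\dots,D_r$ of $M$. For $B\subseteq H$, the set $N\cup B$ is ancestral, and (10) for this set implies
$$p_{B|N}=\prod_jp_{B\cap H_j|N},\quad\text{with the $j$th factor depending only on }D_j\cup\operatorname{pa}(D_j).\tag{11}$$
Taking $B=H$ shows that the constraints are necessary.

Conversely, assume the constraints. By induction, assume also that (10) holds for all proper ancestral subsets of $M$. Then (11) holds for all $B\subsetneq H$.

If $r\ge2$, then $p_{H|N}$ is matched with $\prod_jp_{H_j|N}$ at each value of $X_N$. Each $H_j$ is contained in the head $H(\operatorname{an}(D_j))$, where $\operatorname{an}(D_j)$ is the smallest ancestral set containing $D_j$. So $H_j$ has at most one infinite node, and Theorem 1 gives (11) for $B=H$.

If $r=1$, then $H$ is a head. The distributions $p_{H|N}$ at two values of $X_N$ that agree on the tail are matched, and Lemma 1 gives (11) for $B=H$.

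In both cases, $p_M=p_N\,p_{H|N}$ satisfies (10). ∎
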